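# Black-Box Composition of Inferential Privacy for Time-Series Data

Claude

*Autonomous unpublished manuscript*

## Abstract

Time series are correlated, so they are often protected with an inferential guarantee such as Pufferfish privacy. The main weakness of this guarantee is that it need not compose. The known linear composition theorems for Markov chains apply to mechanisms that are already differentially private.

We show that on Markov chains *every* Pufferfish mechanism composes, provided that the adversary is allowed noisy side information about individual time steps. If the budgets sum to $\eta$, the combined loss is at most $20\eta$, and it is $(1+o(1))\eta$ as $\eta\to0$. Advanced composition holds with the same leading constant as in differential privacy, and parallel composition holds for any number of releases. The constants do not depend on the length, state space or mixing time of the chain. These results rest on an equivalence, up to universal constants, between Pufferfish privacy and differential privacy on an explicit graph of trajectories.

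## I. Introduction

Wearable sensors, smart meters and phones produce long records about one person or household. Such a record is usually analyzed many times, by parties who design their algorithms separately. A privacy guarantee for it is useful only if it survives the combination of their releases.

Differential privacy [4] has this property, but hiding one entry of a time series does little when nearby entries predict it. Pufferfish privacy [3] deals with correlation directly, by limiting what an adversary with a prior in a class $\Theta$ can infer about the state at any time. The price is composition: two releases with no leakage at all can together disclose the whole dataset [7].

Song and Chaudhuri [1] asked whether Markov structure helps. They proved that the Markov Quilt Mechanism of [2] composes linearly, and gave a counterexample for arbitrary mechanisms. Bai et al. [7] extended the positive result to mechanisms that are differentially private for each entry. In both cases the curator needs to know more about a release than its Pufferfish parameter.

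This paper shows that the parameter is enough under one condition on $\Theta$. If an adversary in $\Theta$ takes independent noisy measurements of individual time steps, the updated belief should again be in $\Theta$. For every class of Markov chains with this property, and for arbitrary, adaptively chosen mechanisms, we prove the following.

For *parallel composition*, the loss is at most 20 times the largest total budget spent on any one window of strongly correlated entries. For *sequential composition*, both the linear rule $\sum_k\epsilon_k$ and the square-root rule $\sqrt{2\log(1/\delta)\sum_k\epsilon_k^2}$ hold, up to a factor that tends to 1 as the bound tends to 0.

The reason is that Pufferfish privacy, although it is stated in terms of averages, then forces inequalities between individual trajectories. These inequalities in turn imply Pufferfish privacy. The chain structure is essential: the sequential composition theorem is false for star-shaped Bayesian networks.

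### A. Related Work

Linear, advanced and optimal composition for differential privacy are due to [4], [5] and [6]. Kifer and Machanavajjhala [3] show that Pufferfish privacy against all product priors is differential privacy. They also obtain composition for priors under which each secret determines the dataset. Our equivalence extends the first of these results to Markov chains. Blowfish privacy [9] takes a neighbor relation as its starting point, whereas we derive one from the priors.

The closest works are [1] and [7]. For arbitrary mechanisms, [1] gives a parallel bound for two segments, and a sequential bound whose correction term measures the dependence between the outputs and can be infinite. In [7], inequalities in the style of differential privacy are shown to be necessary for exact linear composition. That paper also argues that enlarging $\Theta$ until composition holds would ruin utility. We show that for Markov chains a natural enlargement gives asymptotically linear composition and can preserve utility. Information-theoretic and Rényi variants [10], [11] compose under further assumptions on the priors or the mechanisms.

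Ghosh and Kleinberg [8] and Cao et al. [12] bound the inferential leakage of differentially private mechanisms. The view of a likelihood as an external field appears in [8]. Bayesian differential privacy [13], whose composition is studied in [14], lets the adversary know some entries exactly. Our condition also allows noisy knowledge, and this difference matters.

Our proofs use the two-dimensional case of Birkhoff's contraction bound [15], and a reduction to two-point supports in the spirit of the Lovász–Simonovits localization lemma [16]. We prove the versions that we need.

## II. Preliminaries

### A. Time Series Data and Markov Chains

The data is a trajectory $X=(X_1,\dots,X_T)$ over a finite state space. A prior is a Markov chain
$$\theta(x)=P_0(x_1)\prod_{t<T}P_t(x_t,x_{t+1}).$$
The matrices $P_t$ may vary with $t$ and may contain zeros. Edge $t$ joins nodes $t$ and $t+1$.

**Example 1.** The state is a subject's activity, and every transition has probability at least $1/\tau$.

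**Example 2.** The state records whether a house is occupied. It starts uniform and changes at each step with probability $1/\tau\le1/2$.

### B. The Pufferfish Privacy Framework

As in [1], the secrets are the events $X_i=a$. Let $\Pi(\Theta)$ be the set of pairs
$$(\mu,\nu)=\big(\theta(\cdot\mid X_i=a),\ \theta(\cdot\mid X_i=b)\big),$$
where $\theta\in\Theta$, $a\ne b$, and both events have positive probability.

**Definition 2.1.** A mechanism $M$ is $(\epsilon,\delta)$-Pufferfish private for $\Theta$ if, for every $(\mu,\nu)\in\Pi(\Theta)$ and every event $S$,
$$\Pr_{X\sim\mu}[M(X)\in S]\le e^\epsilon\Pr_{X\sim\nu}[M(X)\in S]+\delta .$$
When $\delta=0$ we say $\epsilon$-Pufferfish private and, as in [1], take the inequality to hold pointwise for output densities.

### C. Notation

We write $\mu(f)$ for the expectation of $f$ under $\mu$. The *leakage* $\lambda(\ell)$ of a function $\ell\ge0$ on trajectories is the least $\epsilon\ge0$ such that $\mu(\ell)\le e^\epsilon\nu(\ell)$ for all $(\mu,\nu)\in\Pi(\Theta)$. Thus $M$ is $\epsilon$-Pufferfish private exactly when the likelihood of each output has leakage at most $\epsilon$. The letter $C$ denotes universal constants, which may change from line to line.

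### D. Side Information

Suppose an adversary observes each $X_t$ through its own independent channel. The posterior then has the form
$$\theta^g(x)\propto\theta(x)\prod_tg_t(x_t),\qquad g_t\ge0,$$
and is again a Markov chain.

**Definition 2.2.** A class $\Theta$ is *closed* if it contains $\theta^g$ whenever $\theta\in\Theta$ and $\theta^g$ is defined. The *closure* of a class is the set of all its posteriors $\theta^g$.

The closure of the uniform prior is the set of all product priors. Closedness is therefore already present in the inferential description of differential privacy in [3].

**Previous Results on Composition.** A mechanism is $(\epsilon,\delta)$-differentially private *on a graph* if $\Pr[M(x)\in S]\le e^\epsilon\Pr[M(y)\in S]+\delta$ for all adjacent $x,y$ and all $S$. In an adaptive composition, each mechanism uses fresh randomness and meets a fixed budget for every value of the earlier outputs. The next result concerns one pair of inputs at a time, so it holds on any graph.

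**Theorem 2.3** (from [6, Theorem 3.5]). For any $\delta\in(0,1)$, an adaptive composition of $(\epsilon_k,\delta_k)$-differentially private mechanisms is differentially private with parameters
$$\Big(\tfrac12\textstyle\sum_k\epsilon_k^2+\sqrt{2\log(1/\delta)\sum_k\epsilon_k^2},\ \ \delta+\sum_k\delta_k\Big).$$

## III. Results

Except in Proposition 3.6, $\Theta$ is an arbitrary closed class of Markov chains. All proofs are in the appendix.

### A. An Equivalence with Differential Privacy

We first measure how easily two trajectories can be spliced together.

**Definition 3.1.** For $x,y\in\operatorname{supp}\theta$, the *weight* of edge $t$ is
$$w_t(x,y)=\sqrt{\frac{P_t(x_t,y_{t+1})\,P_t(y_t,x_{t+1})}{P_t(x_t,x_{t+1})\,P_t(y_t,y_{t+1})}}.$$
Two trajectories are *$r$-neighbors* if they differ exactly on an interval $I$ and, for some $\theta\in\Theta$ that supports both, the edges inside $I$ have total weight at most $r$. Let $G$ be the graph of $\frac19$-neighbors. A *window* is a single node, or the interval on which two adjacent vertices of $G$ differ.

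Side information does not change the weights, so a class and its closure have the same graph. For the uniform prior, $G$ is the Hamming graph.

**Theorem 3.2.**

1. For $0<\epsilon\le1$, every $(\epsilon,\delta)$-Pufferfish private mechanism is $(2\epsilon,4\delta)$-differentially private on $G$.
2. For $\epsilon>0$, every mechanism that is $(\epsilon,\delta)$-differentially private on $G$ is $(10\epsilon,10e^{9\epsilon}\delta)$-Pufferfish private.

Both algorithms and lower bounds therefore transfer between the two definitions.

The theorem also shows what closing a class costs. In Example 1 all weights are at least $1/\tau$, so a window has at most $1+\tau/9$ nodes. Laplace noise of scale $10(1+\tau/9)/\epsilon$ then suffices for any query that changes by at most 1 when one entry changes.

In Example 2, with $\epsilon\le1$ and $T\ge\tau$, the Markov Quilt Mechanism already uses scale $\Omega(\tau/\epsilon)$ without side information. Some queries need far less. Adjacent trajectories are constant on the interval where they differ, so the number of changes of state can be released with scale $20/\epsilon$.

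Closure can be expensive for sparse chains. Two long trajectories that cannot be spliced anywhere are adjacent in $G$, because side information can leave them as the only possibilities.

### B. Parallel Composition

**Setup.** Mechanism $M_k$ is $\epsilon_k$-Pufferfish private and reads only the entries in a fixed nonempty set $A_k$. The sets may overlap or interleave.

When $A_k$ is a segment, it suffices that $M_k$ protect the secrets inside $A_k$, as in [1]. Indeed, the law of the segment given an outside node is a mixture of its laws given the nearer endpoint.

**Theorem 3.3.** The adaptive composition of $M_1,\dots,M_K$ is $20\eta$-Pufferfish private, where
$$\eta=\max_{\text{windows }I}\ \sum_{k:\,A_k\cap I\ne\emptyset}\epsilon_k .$$

In Example 1, consider any number of releases on disjoint segments of length at least $\tau$. A window meets at most two segments, so the loss is at most $40\max_k\epsilon_k$. No gaps between the segments are needed.

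### C. Sequential Composition

Now every mechanism may read the whole chain. Put
$$\Phi(\eta)=\eta+C\eta^2\log^2(e+1/\eta)$$
for a sufficiently large universal constant $C$.

**Theorem 3.4.** An adaptive composition of $\epsilon_k$-Pufferfish private mechanisms is $\min\{20\eta,\Phi(\eta)\}$-Pufferfish private, where $\eta=\sum_k\epsilon_k$.

**Theorem 3.5.** Let $0<\delta\le1/e$, $\rho=\sum_k\epsilon_k^2$ and $\eta=\sqrt{2\rho\log(1/\delta)}$.

1. There is a universal $\eta_0>0$ such that, if $\eta\le\eta_0$, an adaptive composition of $\epsilon_k$-Pufferfish private mechanisms is $(\Phi(\eta),3\delta)$-Pufferfish private.
2. If $0<\epsilon_k\le1$ for all $k$, an adaptive composition of $(\epsilon_k,\delta_k)$-Pufferfish private mechanisms is $\big(10\zeta,\ 10e^{9\zeta}(\delta+4\sum_k\delta_k)\big)$-Pufferfish private, where $\zeta=2\rho+2\eta$.

No property of the chain appears in these bounds. Our last result shows that the correction in Theorem 3.4 is optimal for small $\eta$, up to the logarithms, and that both hypotheses on $\Theta$ matter.

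**Proposition 3.6.**

1. There are a closed class of Markov chains and $c>0$ such that, for arbitrarily small $\epsilon$, two $\epsilon$-Pufferfish private mechanisms have joint loss at least $2\epsilon+c\epsilon^2$.
2. Suppose a class of Markov chains is only required to be closed under exact observation of entries. Then for every $\epsilon>0$, two $\epsilon$-Pufferfish private mechanisms can have arbitrarily large joint loss.
3. For every $\epsilon>0$ there is a closed class of star-shaped Bayesian networks for which two $\epsilon$-Pufferfish private mechanisms have joint loss at least $1/5$.

## IV. Conclusion

For Markov chains, an inferential guarantee that withstands side information about individual time steps also withstands composition. A curator can then account for releases using their privacy parameters alone, with the same first-order rules as in differential privacy. It remains open whether the logarithms in $\Phi$ can be removed, and which other graphical models have this property.

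## Appendix: Proofs of Composition Results

Call $f$ *$D$-Lipschitz* if it changes by at most $D$ along each edge of $G$. Adding a positive constant to $\ell$ does not increase its leakage, and our inequalities survive when that constant tends to 0. We may therefore treat likelihoods as positive.

Lemmas A.1–A.5 are proved in Section C. Lemmas A.2 and A.4 with $r=1/9$ give
$$\lambda(e^f)\le\epsilon\le1\ \Rightarrow\ f\text{ is }2\epsilon\text{-Lipschitz},\qquad f\text{ is }D\text{-Lipschitz}\ \Rightarrow\ \lambda(e^f)\le10D.\tag{1}$$
Here we used $2\epsilon+e^{2\epsilon}-1\le9\epsilon$ on $[0,1]$, and $\sinh r\ge r$.

### A. Proofs for the Equivalence and for Parallel Composition

**Proof (of Theorem 3.2).** Fix an event $S$. Put $\varphi(x)=\Pr[M(x)\in S]$ and $\ell=\varphi+\delta/(e^\epsilon-1)$. For any two distributions $\mu,\nu$, including point masses,
$$\mu(\varphi)\le e^\epsilon\nu(\varphi)+\delta\iff\mu(\ell)\le e^\epsilon\nu(\ell).$$
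Apply (1) to $\log\ell$ and subtract the added constant. The resulting additive terms are $\delta\frac{e^{2\epsilon}-1}{e^\epsilon-1}\le4\delta$ in part 1 and $\delta\frac{e^{10\epsilon}-1}{e^\epsilon-1}\le10e^{9\epsilon}\delta$ in part 2. ∎

**Proof (of Theorem 3.3).** A fixed transcript has likelihood $\ell=\prod_k\ell_k$, where $\lambda(\ell_k)\le\epsilon_k$ and $\ell_k$ depends only on the entries in $A_k$. Let $\epsilon=\max_k\epsilon_k$, so that $\epsilon\le\eta$.

If $\epsilon\le1$, then (1) shows that $\log\ell$ is $2\eta$-Lipschitz, and hence that $\lambda(\ell)\le20\eta$.

If $\epsilon>1$, take $r=e^{-2\epsilon}/4<1/9$. Since $2\epsilon_k+e^{2\epsilon_k}-1\le4\epsilon_ke^{2\epsilon}$, Lemma A.2 applies to $\ell_k$ with $D=2\epsilon_k$. So $\log\ell$ changes by at most $2\eta$ between $r$-neighbors. By Lemma A.4 and $\coth s\le1+1/s$,
$$\lambda(\ell)\le2\eta+4\log(1+8e^{2\epsilon})\le2\eta+17\epsilon\le19\eta.\qquad∎$$

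### B. Proofs for Sequential Composition Results

Let $0<\beta\le1/10$ and $R=\log(1/\beta)$. Take the family $\mathcal P_\beta$ and the diameter bound $\Delta=CR$ from Lemma A.5. If $(\mu',\nu')\in\mathcal P_\beta$ and $f$ is $D$-Lipschitz, Jensen's inequality and Hoeffding's lemma give
$$0\le\log\mu'(e^f)-\mu'(f)\le D^2\Delta^2/8,\tag{2}$$
and likewise for $\nu'$. Combining (1), (2) and Lemma A.5, we get
$$\lambda(e^f)\le\epsilon\le\beta/2\quad\Rightarrow\quad|\mu'(f)-\nu'(f)|\le\epsilon(1+C\beta R^2).\tag{3}$$

**Proof (of Theorem 3.4).** Theorem 3.3 gives the bound $20\eta$. This is at most $\Phi(\eta)$ when $\eta>1/20$, so assume $0<\eta\le1/20$ and take $\beta=2\eta$.

The log-likelihood of a transcript is $F=\sum_kf_k$, where $\lambda(e^{f_k})\le\epsilon_k$. By (1), $F$ is $\beta$-Lipschitz. Sum (3) over $k$ and apply (2) to $F$. For every pair in $\mathcal P_\beta$ this gives
$$\log\frac{\mu'(e^F)}{\nu'(e^F)}\le\eta(1+C\beta R^2)+\beta^2\Delta^2/8.$$
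Lemma A.5 now yields $\lambda(e^F)\le\eta+C\eta^2R^2$. ∎

**Proof (of Theorem 3.5).** Part 2 follows by applying Theorem 3.2(1), Theorem 2.3 and Theorem 3.2(2) in turn.

For part 1, put $\beta=3\eta$, $L=\log(1/\delta)\ge1$ and $\sigma=\eta\Delta$. Choose $\eta_0$ so that $\beta\le1/10$ and $\sigma\le1$. Note that $2\rho\Delta^2=\sigma^2/L$.

*Step 1: one pair in $\mathcal P_\beta$.* Fix $(\mu',\nu')\in\mathcal P_\beta$ and $x\in\operatorname{supp}\mu'$, and run the mechanisms on $x$. For $y$ in either support, let $f_k(y)$ be the log-likelihood of the $k$th output under $y$ minus that under $x$. Write $\mathbb E_k$ for expectation given the earlier outputs.

By (1), $|f_k(y)|\le2\epsilon_k\Delta$ and $\mathbb E_ke^{f_k(y)}=1$. Jensen's inequality and Hoeffding's lemma give
$$-2\epsilon_k^2\Delta^2\le\mathbb E_kf_k(y)\le0.\tag{4}$$
For $F=\sum_kf_k$, repeated use of Hoeffding's lemma then gives
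$$\mathbb Ee^{sF(y)}\le e^{4\rho\Delta^2s^2}\qquad(|s|\ge1).\tag{5}$$
The privacy loss of the transcript between $\mu'$ and $\nu'$ satisfies
$$\log\frac{\mu'(e^F)}{\nu'(e^F)}\le\sum_k\big(\mu'(f_k)-\nu'(f_k)\big)+\mu'(e^F-1-F).$$
This uses $\log s\le s-1$ in the numerator and Jensen's inequality in the denominator.

The $k$th summand is bounded in absolute value by (3), and has conditional mean at most $2\epsilon_k^2\Delta^2$ by (4). By the Azuma–Hoeffding inequality, the sum is at most $\sigma^2+\eta(1+C\beta R^2)$ except with probability $\delta$.

For the last term, comparing power series gives $0\le e^F-1-F\le\sigma^2e^{|F|/\sigma}$. By (5), $\mathbb Ee^{L|F(y)|/\sigma}\le2e^{2L}$. Minkowski's inequality therefore gives
$$\Big(\mathbb E\big[\mu'(e^F-1-F)^L\big]\Big)^{1/L}\le2e^2\sigma^2.$$
By Markov's inequality, the last term is at most $2e^3\sigma^2$ except with probability $\delta$.

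Hence the loss exceeds $\eta'=\eta+C\eta^2R^2$ with probability at most $2\delta$. The loss is a function of the transcript alone, so we may average over $x\sim\mu'$. If $\varphi(y)$ is the probability of any fixed set of transcripts on input $y$, we obtain
$$\mu'(\varphi)\le e^{\eta'}\nu'(\varphi)+2\delta.\tag{6}$$

*Step 2: the pairs in $\Pi(\Theta)$.* By Theorems 3.2(1) and 2.3, the composition is $(3\eta,\delta)$-differentially private on $G$. So $\psi=\varphi+2\delta/\eta$ has a $\beta$-Lipschitz logarithm. By (6), $\mu'(\psi)\le e^{\eta'}\nu'(\psi)$ throughout $\mathcal P_\beta$. Lemma A.5 gives $\lambda(\psi)\le\eta''$, where $\eta''=\eta'+C\beta^2\le\Phi(\eta)$. Thus
$$\mu(\varphi)\le e^{\eta''}\nu(\varphi)+(e^{\eta''}-1)\,2\delta/\eta\qquad\text{for all }(\mu,\nu)\in\Pi(\Theta).$$
The last term is at most $3\delta$ when $\eta_0$ is small. ∎

**Proof (of Proposition 3.6).**

*Part 1.* Take the closure of $\theta(x)\propto e^{x_1x_2}$ on $\{\pm1\}^2$, and let $\ell_s=e^{s(x_1+x_2+x_1x_2/2)}$ for small $s>0$. By symmetry it suffices to consider the secret $X_1$ and side information proportional to $e^{hx_2}$, with $h\in[-\infty,\infty]$. The log-ratio is
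$$2s+\log\frac{\cosh(h+1+3s/2)}{\cosh(h+1)}-\log\frac{\cosh(h-1+s/2)}{\cosh(h-1)}.$$
It is nonnegative, and equals $a(h)s+b(h)s^2+O(s^3)$ uniformly in $h$, where
$$a=2+\tfrac32\tanh(h+1)-\tfrac12\tanh(h-1),\qquad b=\tfrac98\operatorname{sech}^2(h+1)-\tfrac18\operatorname{sech}^2(h-1).$$
Since $a(0)>a(\pm\infty)$, the maximizers of $a$ are finite. At each of them $a'=0$, which gives $b=\frac34\operatorname{sech}^2(h+1)>0$. Hence $\lambda(\ell_s)=a^*s+b^*s^2+o(s^2)$, with $a^*>3$ and $b^*>0$.

Let $M$ output 1 with probability $\ell_s/10$, and 0 otherwise. The output 0 has leakage at most $4s/9+o(s)$, so $M$ has parameter $\epsilon=\lambda(\ell_s)$. Two runs have loss at least $\lambda(\ell_{2s})=2\epsilon+2b^*s^2+o(s^2)$.

*Part 2.* Let $X_t=(S,Y_t)$, where $S,Y_1,\dots,Y_T$ are independent uniform signs. One mechanism applies $\epsilon$-randomized response to every $Y_t$, and the other applies it to every $SY_t$.

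Given any set of entries, the remaining $Y_t$ are independent and uniform, and so are the remaining $SY_t$. In each mechanism, only the $i$th output therefore depends on the secret $X_i$. So each is $\epsilon$-Pufferfish private. The products of corresponding outputs are independent noisy copies of $S$, and the joint loss tends to infinity with $T$.

*Part 3.* Fix a small $\omega>0$. Let the center $S$ be a uniform sign. Given $S$, let the leaves $Y_1,\dots,Y_n\in\{0,1\}$ be independent with log-odds $S\omega^2$. Take the closure of this prior and put $N=\sum_jY_j$. We claim that
$$\ell=1+\tfrac12\cos(\omega'N+\phi)$$
has leakage $O(\omega)$, uniformly in $n$, $\phi$ and $\omega'\in[\omega,2\omega]$.

After side information, the log-odds are $h_j+s$ with $s=S\omega^2$. Treat $s$ as a real parameter, and let $V=\sum_j\operatorname{Var}_sY_j$. Differentiating the product formula for the characteristic function gives
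$$\Big|\frac{d}{ds}\mathbb E_se^{\mathrm i\omega'N}\Big|\le\omega'V\exp\!\big(-2(V-\tfrac14)\sin^2(\omega'/2)\big)\le C/\omega.$$
So changing $S$ changes the mean of $\ell$ by $O(\omega)$. Changing a leaf shifts $N$ by one and changes the law of $S$ by $O(\omega^2)$ in total variation. This also changes the mean by $O(\omega)$. Since $\ell\ge1/2$, the claim follows.

A mechanism that outputs 1 with probability $\ell/2$, and 0 otherwise, is thus $O(\omega)$-Pufferfish private, because both of its likelihoods have this form.

Let $n_\pm=\mathbb E[N\mid S=\pm1]$ and $\xi=\pi/(n_+-n_-)$. Use the two mechanisms with $(\omega',\phi)=(\omega,0)$ and $(\omega+\xi,-\xi n_+)$. The product $\ell_1\ell_2$ equals $1+\frac18\cos(\xi(N-n_+))$ plus terms of frequencies $\omega$, $\omega+\xi$ and $2\omega+\xi$. The means of those terms vanish as $n\to\infty$. Since $\xi=O(1/n)$, the two conditional means of $\ell_1\ell_2$ tend to $9/8$ and $7/8$. Finally, $\log(9/7)>1/5$. ∎

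### C. Other Lemmas

**Lemma A.1.** Let $x,y\in\operatorname{supp}\theta$, where $\theta\in\Theta$. Cut the chain at $c$ edges of positive weight $w_t(x,y)$. Suppose that in each piece, the set where $x$ and $y$ differ is empty or is an interval of total weight at most $r$. Then $x$ and $y$ are joined by at most $c+1$ steps between $r$-neighbors. In particular, any two trajectories in $\operatorname{supp}\theta$ are within distance $T$ in $G$.

**Proof.** At a cut $t$ we have $P_t(y_t,x_{t+1})>0$, so $(y_1,\dots,y_t,x_{t+1},\dots,x_T)$ is in the support. Passing through these trajectories in order gives the path. For the last claim, cut every edge of positive weight. The other edges have weight 0. At such an edge $x$ and $y$ differ at both endpoints, since agreement at an endpoint gives weight 1. ∎

**Lemma A.2.** Suppose $\lambda(e^f)\le\epsilon$, and let $D,r\ge0$ satisfy $\epsilon+r(D+e^D-1)\le D$. Then $|f(x)-f(y)|\le D$ for all $r$-neighbors $x,y$.

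**Proof.** Let $x,y$ be $r$-neighbors under $\theta$ that differ on $I$, and write $w_t=w_t(x,y)$. We use induction on $|I|$.

For $\sigma\in\{+,-\}^I$, let $x^\sigma$ follow $y$ where $\sigma$ is $-$, and follow $x$ elsewhere. Call an edge inside $I$ a *switch* if $\sigma$ changes sign across it. Define
$$\pi(\sigma)\propto\prod_{\text{switches }t}w_t .$$

We first show that the law of $x^\sigma$ under $\pi$ is a limit of priors in $\Theta$. Use side information to restrict each $X_t$ to $\{x_t,y_t\}$, and to cancel the positive factors contributed by $P_0$ and by the edges leaving $I$. What remains is a $2\times2$ matrix with positive diagonal on each edge inside $I$.

Further side information rescales the rows and columns of these matrices by arbitrary positive numbers. We can thus bring each to the form
$$\begin{pmatrix}1&sb\\ b'/s&1\end{pmatrix},\qquad bb'=w_t^2,$$
with $s>0$ free. If $w_t>0$, choose $s$ so that both off-diagonal entries equal $w_t$. If $w_t=0$, they both tend to 0 as $s\to0$ or as $s\to\infty$. This proves the claim.

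Let $\mathbb E_\pm$ denote expectation under $\pi$ given the sign at the left endpoint of $I$. Passing to the limit in the leakage bound gives
$$\mathbb E_+e^{f(x^\sigma)}\le e^\epsilon\,\mathbb E_-e^{f(x^\sigma)}.$$
Under either conditioning, the edges are switches independently, with probabilities $w_t/(1+w_t)$. The number $m$ of switches therefore satisfies $\mathbb Em\le r$ and $\mathbb Ee^{Dm}\le e^{r(e^D-1)}$.

If the left sign is $+$, there are at most $m$ maximal runs of $-$, and each is a proper subinterval of $I$. Turn them to $+$ one at a time. This only removes switches, so we stay in $\operatorname{supp}\theta$, and each step joins $r$-neighbors. By induction, $|f(x^\sigma)-f(x)|\le Dm$. In the same way, $|f(x^\sigma)-f(y)|\le Dm$ if the left sign is $-$. When $|I|=1$ both statements are trivial, which starts the induction.

Using Jensen's inequality on the left side, we conclude that
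$$f(x)-rD\le\epsilon+f(y)+r(e^D-1).$$
Hence $f(x)-f(y)\le D$. The reverse inequality follows by symmetry. ∎

For the converse we reduce to two states. Call a pair in $\Pi(\Theta)$, arising from $\theta$, $i$, $a$ and $b$, *elementary* if there are $u,v\in\operatorname{supp}\theta$ such that:

- $u_i=a$ and $v_i=b$, and $u,v$ differ exactly on an interval $J$;
- $X_t\in\{u_t,v_t\}$ almost surely for every $t$;
- each edge inside $J$, directed away from $i$, has a transition matrix $\begin{pmatrix}1-p&p\\q&1-q\end{pmatrix}$ with $p+q<1$, where the states are ordered $(u,v)$.

**Lemma A.3.** Every pair in $\Pi(\Theta)$ is a convex combination of elementary pairs, with the same coefficients in both coordinates.

**Proof.** Restrict $X_i$ to $\{a,b\}$, which leaves the pair $(\mu,\nu)$ unchanged. Fix $t\ne i$. Let $d(y)=\mu(X_t=y)-\nu(X_t=y)$ and $d^*=\sum_y\max\{d(y),0\}$. Consider the following functions of $X_t$:
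$$\mathbf 1_y\quad\text{for }d(y)=0,\qquad\qquad\frac{|d(z)|\mathbf 1_y+d(y)\mathbf 1_z}{d^*}\quad\text{for }d(y)>0>d(z).$$
They sum to 1. Each such function $g$ is supported on at most two states and satisfies $\mu(g)=\nu(g)$. Omitting terms with $\mu(g)=0$, we have
$$(\mu,\nu)=\sum_g\mu(g)\,(\mu^g,\nu^g),$$
where $(\mu^g,\nu^g)$ is the pair arising from $\theta^g$. Repeat this for each $t$. We are left with priors under which every node takes at most two values.

Now walk away from $i$ on either side. If the two rows of the next transition matrix differ, label the next two states so that the determinant $1-p-q$ is positive, and continue. If the rows agree, everything beyond this edge is independent of the rest, and has the same law under $\mu$ and $\nu$. Condition on its value and stop. This is again a decomposition with equal coefficients. The paths $u$ and $v$ have positive probability because $p,q<1$ on every edge. ∎

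An edge inside $J$ has weight $w=w_t(u,v)=\sqrt{pq/((1-p)(1-q))}$. Associate with it the increasing function
$$h(z)=\log\frac{(1-p)e^z+p}{qe^z+1-q}.$$
Then $h(0)=0$, and
$$h'(z)=\frac{(1-p)(1-q)-pq}{(1-p)qe^z+p(1-q)e^{-z}+(1-p)(1-q)+pq}.$$
Taking the infimum of the denominator gives Birkhoff's formula:
$$1-p-q=h'(0)\le\sup h'=\frac{1-w}{1+w}\le e^{-2w}.\tag{7}$$
If $w>0$, we also have
$$\sup h=\log\frac{1-p}{q}\le2\log\frac1w.\tag{8}$$
Composing these functions corresponds to multiplying their matrices. So (7) and (8) hold for a composition too, with the weight of the product matrix.

**Lemma A.4.** If $r>0$ and $f$ changes by at most $D$ between $r$-neighbors, then
$$\lambda(e^f)\le D+2H,\qquad H=\min\Big\{\frac{D}{2\sinh r},\ 2\log\coth\frac r2\Big\}.$$

**Proof.** By Lemma A.3 it suffices to treat an elementary pair. On each side of $i$, walk outward and place the first cut at the edge where the accumulated weight first exceeds $r/2$. Place each later cut where the weight accumulated after the previous cut first exceeds $r$. All cuts have positive weight.

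Suppose $x,y\in\operatorname{supp}\theta$ follow $u$ and $v$ respectively on an interval containing $i$, and agree elsewhere. If that interval contains $c$ cuts, Lemma A.1 gives
$$f(x)-f(y)\le D(1+c).\tag{9}$$

*One side.* Number the nodes of $J$ on one side $0,\dots,n$, starting at $i$. Let $c_j$ count the cuts between nodes $0$ and $j$, and put $\gamma_j=\gamma+Dc_j$ for some $\gamma$. Let $\ell_u$ and $\ell_v$ be positive functions on the possible paths from $u_0$ and from $v_0$. Assume that
$$\ell_u(x)\le e^{\gamma_j}\ell_v(y)$$
whenever $x$ and $y$ follow $u$ and $v$ through node $j$ and agree afterwards. We claim that
$$\mathbb E\ell_u\le e^{\gamma+H}\,\mathbb E\ell_v.\tag{10}$$

Let $U_j$ be the mean of $\ell_u$ given that the path follows $u$ through node $j$. Define $V_j$ in the same way from $\ell_v$ and $v$. Two paths in the same state at node $j+1$ can be given the same continuation. The assumption therefore yields
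$$U_j\le(1-p)U_{j+1}+pe^{\gamma_j}V_{j+1},\qquad V_j\ge qe^{-\gamma_j}U_{j+1}+(1-q)V_{j+1},$$
where $p,q$ belong to the edge from $j$ to $j+1$. Let $h_j$ be the function of that edge. Then $z_j=\log(U_j/V_j)-\gamma_j$ satisfies
$$z_n\le0,\qquad z_j\le h_j\big(z_{j+1}+D(c_{j+1}-c_j)\big).$$

After the last cut we have $z_j\le0$, which proves (10) if there are no cuts. Group the other edges into blocks, each ending with a cut. Every block but the first has weight more than $r$, so by (7) its composed function has slope at most $e^{-2r}$. Backward induction gives $z_j\le D/(e^{2r}-1)$ at the node just after the first cut.

The composed function $\bar h$ of the first block has slope at most $e^{-r}$. Hence
$$z_0\le\bar h\Big(D+\frac D{e^{2r}-1}\Big)\le\frac D{2\sinh r}.$$
By (7), the same slope bound shows that the product matrix of this block has weight at least $\tanh(r/2)$. So (8) gives $z_0\le2\log\coth(r/2)$. This proves (10).

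*Both sides.* Given $X_i$, the two sides are independent. Fix two left paths that follow $u$ and $v$ across $c$ cuts and then agree. By (9), we may apply (10) on the right with $\gamma=D(1+c)$. The resulting averages of $e^f$, viewed as functions of the left path, satisfy the assumption of (10) with $\gamma=D+H$. A second application gives $\mu(e^f)\le e^{D+2H}\nu(e^f)$. ∎

The last lemma replaces the pairs in $\Pi(\Theta)$ by pairs of small diameter. It is the source of the leading constant 1 in $\Phi$.

**Lemma A.5.** Let $0<\beta\le1/10$ and $R=\log(1/\beta)$. There is a family $\mathcal P_\beta$ of pairs of distributions, closed under swapping the two coordinates, with the following properties.

1. For each pair, the union of the two supports has diameter at most $CR$ in the metric of $G$.
2. If $f$ is $D$-Lipschitz and $D\le\beta$, then
$$\Big|\lambda(e^f)-\sup_{(\mu',\nu')\in\mathcal P_\beta}\log\frac{\mu'(e^f)}{\nu'(e^f)}\Big|\le C\beta D.$$

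**Proof.** Fix an elementary pair $(\mu,\nu)$ and put $\ell=e^f$.

Generate the chain outward from $i$ as follows. Each edge independently *resets* to $v$ with probability $p$, resets to $u$ with probability $q$, and otherwise keeps the current label.

On each side, the *boundary node* is the first node of $J$, if any, at which the product of $1-p-q$ along the edges from $i$ is at most $\beta$. Let $W$ be the interval that remains of $J$ when the boundary nodes and everything beyond them are removed. By (7), the edges inside $W$ satisfy
$$\sum(p+q)\le2R,\qquad\sum w\le R.\tag{11}$$
Let $B$ denote the states of the boundary nodes, and $Z$ the states of all nodes outside $W$. Using the same resets under $\mu$ and $\nu$ shows that the laws $\mu_B,\nu_B$ of $B$ are within $2\beta$ in total variation.

*Step 1: conditioning on $Z$.* For each value $z$ that is possible under both laws, the conditioned pair $(\mu^z,\nu^z)$ lies in $\Pi(\Theta)$. Let $\kappa$ be the largest of 1 and the ratios $\mu^z(\ell)/\nu^z(\ell)$.

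Node $i$ and the boundary nodes form a Markov chain with at most three nodes. Let $\bar\ell$ be the conditional expectation of $\ell$ given these nodes. Side information for the short chain is also side information for $\theta$. So by (1), $\bar\ell$ has leakage at most $10D\le1$ for the closure of the short chain. Applying (1) and Lemma A.1 to that closure shows that all values of $\bar\ell$ are within a factor $e^{60D}$ of one another.

Split each of $\mu_B,\nu_B$ into the common part $\min\{\mu_B,\nu_B\}$ and a remainder. Given $B$, the law of $Z$ is the same under $\mu$ and $\nu$. The contributions of the common part to $\mu(\ell)$ and $\nu(\ell)$ therefore have ratio at most $\kappa$. The remainders have equal mass, at most $2\beta$. It follows that
$$\frac{\mu(\ell)}{\nu(\ell)}\le\kappa+2\beta e^{60D}(e^{60D}-1)\le\kappa e^{C\beta D}.\tag{12}$$

*Step 2: few switches.* Let $m(x)$ count the edges inside $W$ at which $x$ switches between $u$ and $v$. Each switch requires a reset.

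On a side with a boundary node, condition on the position and type of the last reset before that node, or on there being none. This determines the boundary state and leaves the law of the earlier resets unchanged. So by (11), under both $\mu^z$ and $\nu^z$,
$$\mathbb Ee^{m}\le e^2\prod\big(1+(e-1)(p+q)\big)\le e^{2+4R}.\tag{13}$$

Next, any $x,y\in\operatorname{supp}\theta$ that agree outside $W$ satisfy
$$\operatorname{dist}_G(x,y)\le1+m(x)+m(y)+9R.\tag{14}$$
To see this, cut every edge inside $W$ at which either trajectory switches. Such an edge has $w_t(x,y)>0$: either $x$ and $y$ agree at an endpoint, or both switch and the spliced transitions are those of $u$ and $v$.

Between these cuts and within $W$, the trajectories either agree or follow $u$ and $v$ in some order. In the latter pieces, cut again whenever the accumulated weight exceeds $1/9$. By (11) this adds at most $9R$ cuts. Lemma A.1 now gives (14).

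*Step 3: truncation.* Let $m_0=24R+8$. Let $\mu',\nu'$ be $\mu^z,\nu^z$ conditioned on $m\le m_0$. Let $\mathcal P_\beta$ consist of all pairs obtained in this way, together with one pair of equal point masses. The construction is symmetric and does not depend on $f$. Property 1 follows from (14).

By (13), under $\mu^z$,
$$\Pr[m>m_0]\le\mathbb E\big[e^{3m/4}\,\mathbf 1_{m>m_0}\big]\le e^{-m_0/4}e^{2+4R}=\beta^2.$$
Fix $x_0\in\operatorname{supp}\mu'$ and put $g=e^{f-f(x_0)}-1$. By (14), $|f(x)-f(x_0)|\le D(CR+m(x))$. Since $DR\le1$ and $D\le1/10$, we have $|g|\le CDRe^{3m/4}$ on $\operatorname{supp}\mu^z$. On $\operatorname{supp}\mu'$ we have $|g|\le CDR$ and $1+g\ge1/C$. Therefore
$$|\mu^z(g)-\mu'(g)|\le CDR\beta^2\le C\beta D,$$
and both $\mu^z(1+g)$ and $\mu'(1+g)$ are at least $1/C$. Hence
$$|\log\mu^z(\ell)-\log\mu'(\ell)|\le C\beta D,$$
and the same holds for $\nu^z$ and $\nu'$.

Since $(\mu^z,\nu^z)\in\Pi(\Theta)$, the supremum in property 2 is at most $\lambda(\ell)+C\beta D$. By (12) and Lemma A.3, it is at least $\lambda(\ell)-C\beta D$. ∎
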